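# Approximating the K-dimension is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The K-dimension, or Littlestone dimension, of a concept class is the number of mistakes that the best learner makes on it in the worst case. Schaefer proved that its exact value is **PSPACE**-complete to determine for classes given by circuits. We show that very crude approximation is just as hard. For every $0<\varepsilon<1/2$ it is **PSPACE**-complete to distinguish circuits of size $N$ with K-dimension at most $N^{\varepsilon}$ from those with K-dimension at least $N^{1-\varepsilon}$. This holds even if the circuit is a 3-CNF and the class has VC dimension at most one. The gap cannot be widened to $N^{1-o(1)}$ unless **PSPACE** has nondeterministic subexponential-time algorithms. It follows that no learner in the polynomial hierarchy comes within a factor $N^{1-\varepsilon}$ of the optimal mistake bound, unless the hierarchy equals **PSPACE**.

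## 1 Introduction

In Littlestone's model of learning [8], a teacher shows points one at a time, and a learner guesses whether each belongs to a hidden concept from a known class $\mathcal C$. The number of wrong guesses under best play on both sides is the K-dimension $K(\mathcal C)$. Before playing such a game, a learner might settle for a rough forecast: will there be a few mistakes, or a great many?

The cost of a forecast depends on how $\mathcal C$ is presented. For incidence matrices, Frances and Litman [5] showed that the exact problem is **LOGNP**-hard. Manurangsi and Rubinstein [11] and Manurangsi [10] later obtained conditional lower bounds for approximation. For circuits, which are our subject, Schaefer [14] showed that the exact problem is **PSPACE**-complete. His reduction separates dimension $k$ from dimension $k-1$. He extended the hardness to constant additive error by taking products of classes, but products leave the ratio of the two dimensions unchanged. To our knowledge, **PSPACE**-hardness was not known for any constant factor greater than one.

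The closest results on approximation in the circuit model concern the VC dimension, whose exact value is $\mathbf{\Sigma}_3^p$-complete to determine [13]. Mossel and Umans [12] showed that approximating it is $\mathbf{\Sigma}_3^p$-hard for factors below 2, possible in **AM** for the factor 2, and **AM**-hard for the factor $N^{1-\varepsilon}$. So the complexity of the VC dimension drops once a factor of 2 is tolerated. We prove that the K-dimension has no such drop: it keeps its full complexity up to the factor $N^{1-\varepsilon}$.

Mossel and Umans obtain their large gap from proof systems in which very few random strings lead to false acceptance. We need a many-round counterpart of this idea, and build it from the algebra behind $\mathbf{IP}=\mathbf{PSPACE}$ [9, 15, 16].

## 2 GAP K-DIMENSION

A *concept class* $\mathcal C$ is a nonempty family of subsets, called *concepts*, of a finite universe of *points*. Its *VC dimension* is the largest size of a set of points on which the concepts induce all subsets. Logarithms are binary.

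**Definition 2.1** *A* decision tree of depth $d$ for $\mathcal C$ *is a complete binary tree of depth $d$ with points at the inner nodes and concepts of $\mathcal C$ at the leaves. The concept at a leaf must contain the point at an ancestor exactly if the leaf lies in the right subtree of that ancestor. The* K-dimension $K(\mathcal C)$ *is the largest depth of such a tree.*

Different leaves carry different concepts, so $K(\mathcal C)\le\log|\mathcal C|$. For an example, take the $2^d$ initial segments of $\{1,\dots,2^d-1\}$, where $d\ge 1$. Binary search is a decision tree of depth $d$, so this class has K-dimension $d$, although its VC dimension is one.

A circuit $C$ with two groups of inputs, an index $i$ and a point $x$, describes the class of all sets $\{x: C(i,x)=1\}$. We write $K(C)$ for the K-dimension of this class. Gates have fan-in at most two, and the size $|C|$ counts all gates, including inputs. Thus $K(C)\le|C|$. A 3-CNF, with at most three literals per clause, is regarded as a circuit in the usual way. For $0<\varepsilon<1/2$ we consider the following promise problem.

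GAP K-DIMENSION$_\varepsilon$

*Instance:* A circuit $C$ of size $N$ with $K(C)\le N^{\varepsilon}$ or $K(C)\ge N^{1-\varepsilon}$.

*Question:* Is $K(C)\ge N^{1-\varepsilon}$?

**Theorem 2.2** *For every $0<\varepsilon<1/2$,* GAP K-DIMENSION$_\varepsilon$ *is* **PSPACE**-*complete under deterministic polynomial-time many-one reductions. It remains so for 3-CNFs describing classes of VC dimension at most one.*

Applied with $\varepsilon/3$, the theorem shows that it is **PSPACE**-hard to compute a number between $K(C)/|C|^{1-\varepsilon}$ and $K(C)$.

The theorem also has a consequence for learners. Whether approximately optimal learners can be efficient has been asked repeatedly for matrices [5, 10, 11]. For circuits, we can rule out the whole polynomial hierarchy **PH**. Here a *learner* is a function that maps a circuit, a list of labeled points and a new point to a guess.

**Corollary 2.3** *Let $a\ge1$ and $\delta>0$. Suppose the learner $A$ makes at most $(K(C)+1)^a\,|C|^{1-\delta}$ mistakes on the class of every circuit $C$. Then $\mathbf{PSPACE}\subseteq\mathbf{NP}^A\cap\mathbf{coNP}^A$. In particular, $A$ does not lie in* **PH** *unless $\mathbf{PH}=\mathbf{PSPACE}$.*

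**Proof** Choose $0<\varepsilon<1/2$ with $(a+1)\varepsilon<\delta$. Given an instance $C$ of GAP K-DIMENSION$_\varepsilon$ of size $N$, guess an index $i$ and a sequence of $k=\lceil N^{1-\varepsilon}\rceil$ points. Present the points to $A$, labeled by $C(i,\cdot)$, and accept if $A$ errs on all of them.

If $K(C)\ge k$, walk down a decision tree of depth $k$, always contradicting $A$. The points visited and the concept at the leaf give an accepting computation. If $K(C)\le N^\varepsilon$, then $A$ makes at most $(N^\varepsilon+1)^aN^{1-\delta}$ mistakes, which is less than $k$ for large $N$. Hence $\mathbf{PSPACE}\subseteq\mathbf{NP}^A$, and **PSPACE** is closed under complement. ♢

## 3 GAP K-DIMENSION is complete for PSPACE

Our concepts will be accepted transcripts of an interactive proof, and our points will be partial transcripts. There are three obstacles to this plan.

1. In the usual protocols, one lucky challenge turns a false claim into a true one. After that the prover survives all further challenges, which produces a large decision tree even for a false formula. Lemma 3.3 prevents this.
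2. The prover's messages must not be much longer than the challenges, since they count toward the size of the circuit. Lemma 3.4 arranges this.
3. A cheating prover's choice of messages contributes to the dimension in every round. Lemma 3.5 controls this by using entire transcripts as the challenges of another protocol.

We first translate from transcripts to concept classes. A *format* is a sequence of positive integers $b_1,\dots,b_M$. A *word* of this format is a sequence of $M$ *letters*, the $j$th taken from $\{0,1\}^{b_j}$. Its *length* is $\ell=\sum_j b_j$. Prefixes always consist of whole letters, and every set of words below has a single format.

Let $P_w$ be the set of nonempty prefixes of a word $w$. For a set $S$ of words, put
$$\mathcal P(S):=\{P_w:w\in S\}\cup\{\emptyset\}.$$
The universe consists of the nonempty prefixes of all words of the format.

Call $S$ *$L$-free* if there are $L$ positions holding one-bit letters with the following property. When a word is written from left to right, with an opponent choosing the letters at these positions, we have a strategy for the other letters that always produces a word of $S$.

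Call $S$ *$s$-predictable* if some function $\pi$, which guesses the next letter from the preceding prefix, is wrong at most $s$ times along each word of $S$. The function need not be efficient.

Predictability is a variant of the Strahler number of the tree of prefixes; see [6] for the complexity of computing Strahler numbers exactly. The connection between trees and VC dimension one is well known [1]. The replay argument in part (iii) below follows an idea of Ben-David, Pál and Shalev-Shwartz [2].

**Lemma 3.1 (Prefix classes)** *Let $S$ be a set of words of length $\ell$.*

*(i) $\mathcal P(S)$ has VC dimension at most one.*

*(ii) If $S$ is $L$-free, then $K(\mathcal P(S))\ge L$.*

*(iii) If $S$ is $s$-predictable, then $K(\mathcal P(S))\le 1+2s\log(\ell+1)$.*

*(iv) From the format and a circuit of size $G$ deciding $S$, we can compute in polynomial time a 3-CNF of size $O(G)$ whose class has the same K-dimension and VC dimension as $\mathcal P(S)$.*

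**Proof** (i) Take distinct points $x$ and $y$. If neither is a prefix of the other, no concept contains both. If $x$ is a prefix of $y$, no concept contains $y$ without $x$.

(ii) Fix our strategy. The opponent's first $i-1$ bits determine the prefix $u$ preceding his $i$th position. Label the node reached by these $i-1$ bits with the point $u1$. Label each leaf with $P_w$, where $w$ is the word produced by the corresponding $L$ bits. This is a decision tree of depth $L$.

(iii) Take a decision tree of depth $d$. Since $2^d\le2^\ell+1$, we have $d\le\ell$. At most one leaf carries $\emptyset$. We give a short description of any other leaf, say one carrying $P_w$.

Let $E$ be the set of positions at which $\pi$ errs on $w$, so $|E|\le s$. To *close* a prefix of $w$, append the guesses of $\pi$ until the word is complete or the next position is in $E$. The result is again a prefix of $w$.

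Walk from the root to the leaf while maintaining a closed prefix $u$ of $w$, initially the closure of the empty prefix. At a node labeled $x$, predict a right turn if and only if $x$ is a prefix of $u$. This prediction fails only when $x$ is a prefix of $w$ longer than $u$. In that case record the current depth in a set $H$, and replace $u$ by the closure of $x$. The position just after the old $u$ lies in $E$ and is covered by the new $u$. Therefore $|H|\le|E|\le s$.

Given $E$ and $H$, the walk can be replayed without knowing $w$, so these sets determine the leaf. Each of them has at most $(\ell+1)^s$ possible values. Thus $2^d\le1+(\ell+1)^{2s}$, and the bound follows.

(iv) An index consists of a word $w$ and one bit for every non-input gate of the circuit. The usual gate clauses say that these bits form an accepting computation on $w$. A point consists of a word $u$ and bits $e_1,\dots,e_M$. Add the clause $e_1$ and the clauses $e_{j+1}\to e_j$. For each bit position $p$ inside the $j$th letter, add the two clauses expressing $e_j\to(u_p\leftrightarrow w_p)$.

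Indices that violate the gate clauses describe $\emptyset$. A point with $e=1^j0^{M-j}$ and $j\ge1$ stands for the first $j$ letters of $u$, and all other points lie in no concept. So we obtain $\mathcal P(S)$ with some points duplicated and some unused points added. Neither change affects either dimension. ♢

From now on fix a closed formula $\Psi=Q_1x_1\cdots Q_vx_v\,\varphi$, where $v\ge1$ and $\varphi$ is a 3-CNF. Deciding the truth of such formulas is **PSPACE**-complete. Let $n$ be the larger of $v(v+1)$ and three times the number of clauses. Note that $n\ge2$.

The next lemma is the standard arithmetization, arranged as a sequence of polynomials in the manner of Trevisan and Vadhan [18].

**Lemma 3.2 (Shamir [15], Shen [16])** *There are polynomials $f_0,\dots,f_n\in\mathbb F_2[x_1,\dots,x_v]$ of total degree at most $n$ such that $f_0$ has an arithmetic formula of size $O(n)$, $f_n$ is the constant truth value of $\Psi$, and*
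$$f_i(x)=O_i\bigl(x,\,f_{i-1}(x^{i,0}),\,f_{i-1}(x^{i,1})\bigr)\qquad(1\le i\le n).\tag{1}$$
*Here $x^{i,b}$ is $x$ with a certain coordinate $x_{j(i)}$ replaced by $b$, and $O_i(x,y_0,y_1)$ is one of*
$$y_0y_1,\qquad y_0+y_1+y_0y_1,\qquad(1+x_{j(i)})\,y_0+x_{j(i)}\,y_1.$$
*The formula for $f_0$ and all $j(i)$ and $O_i$ can be computed from $\Psi$ in polynomial time.*

**Proof** Obtain $f_0$ from $\varphi$ by writing $1+y$ for negation and multiplication for conjunction, and expressing disjunction by De Morgan's law. Its degree is at most $n$. The third operator replaces every positive power of its variable by the first power. It does not raise the degree, introduce a variable, or change a value on $\{0,1\}^v$.

For $j=v,\dots,1$, apply the third operator to all $v$ variables. Then eliminate $x_j$ with the first operator if $Q_j=\forall$, and with the second if $Q_j=\exists$. The degree is at most $v$ before each elimination and at most $2v\le n$ after it. After $v(v+1)$ steps we have the truth value of $\Psi$. Fill any remaining steps with the third operator. ♢

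Our first protocol never discards a claim. It handles all claims of one level together by passing a curve through them, a device that goes back to Lund, Fortnow, Karloff and Nisan [9].

Let $c\ge2$ and $m\ge1$. Let $F$ be a finite field of characteristic two, with fixed distinct elements $\theta_1,\dots,\theta_{2cm}$. A *claim of level $i$* is a triple $(i,a,y)$ with $a\in F^v$ and $y\in F$. It is *true* if $f_i(a)=y$.

A *session* consists of $c$ *phases*, each with one message from the prover followed by $m$ challenges. It maintains a list of claims, with repetitions allowed. Initially the list holds only $(n,(0,\dots,0),1)$, which says that $\Psi$ is true.

At the start of a phase, for each $1\le i\le n$, let $(i,a_1,y_1),\dots,(i,a_q,y_q)$ be the claims of level $i$ on the list. Let $\gamma_i$ be the vector of $v$ univariate polynomials of degree less than $2q$ with
$$\gamma_i(\theta_{2e-1})=a_e^{i,0},\qquad\gamma_i(\theta_{2e})=a_e^{i,1}\qquad(1\le e\le q).$$
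If $q=0$, let $\gamma_i=0$. These curves stay fixed during the phase, which runs as follows.

1. The prover sends univariate polynomials $g_1,\dots,g_n$ over $F$, each as a list of $2ncm$ coefficients.
2. For every $i$ and $e$, the verifier checks that $y_e=O_i(a_e,g_i(\theta_{2e-1}),g_i(\theta_{2e}))$.
3. The $m$ challenges arrive. For each challenge $r\in F$ and each $1\le i\le n$, the claim $(i-1,\gamma_i(r),g_i(r))$ is appended to the list.

After the last phase, the verifier also checks all claims of level 0 by evaluating $f_0$. It accepts if every check has succeeded. Level $n$ always has one claim, and every other level gains $m$ claims per phase. Hence $q\le cm$, and there are enough elements $\theta_e$.

The soundness statement below is related to round-by-round soundness [3]. The difference is that it continues to restrict the prover after any number of lucky challenges.

**Lemma 3.3 (Sessions)** *If $\Psi$ is true, the prover has a strategy that is accepted for all challenges.*

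*If $\Psi$ is false, each phase can be assigned a set $Z\subseteq F$ of size at most $2ncm$, depending only on the transcript up to and including the message of that phase, with the following property. In every accepted transcript, fewer than $n$ phases contain a challenge outside their set.*

**Proof** If $\Psi$ is true, the prover sends $g_i=f_{i-1}\circ\gamma_i$, which has degree less than $2ncm$. All claims on the list are then true, and all checks succeed by (1).

Suppose $\Psi$ is false. Then the initial claim is false, and it stays on the list. At the start of a phase, let $\lambda$ be the least level of a false claim. If $\lambda\ge1$ and the polynomial $g_\lambda-f_{\lambda-1}\circ\gamma_\lambda$ is nonzero, let $Z$ be its set of roots. Otherwise let $Z=\emptyset$. The degree bound gives $|Z|\le2ncm$.

Consider an accepted transcript. No claim of level 0 is false, so the least level of a false claim is at least 1 throughout, including after the last phase. In every phase we have $g_\lambda\ne f_{\lambda-1}\circ\gamma_\lambda$, since otherwise step 2 and (1) would make all claims of level $\lambda$ checked in that phase true. A challenge $r\notin Z$ therefore appends the false claim $(\lambda-1,\gamma_\lambda(r),g_\lambda(r))$.

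So the least level of a false claim starts at $n$, never increases, and decreases in every phase with a challenge outside $Z$. There can be at most $n-1$ such phases. ♢

The messages of a session are longer than its challenges by a factor $2n^2c$, whatever the value of $m$. We therefore keep $c$ small. A single session then only confines the exceptional challenges to a few long phases, so we run further sessions inside those phases, on the same challenges.

We use two standard facts about fields. For $h=2\cdot3^e$ with $e\ge0$, the polynomial $X^h+X^{h/2}+1$ is irreducible over $\mathbb F_2$ [7]. Polynomials of degree below $h$ over $\mathbb F_2$ can be multiplied by circuits of size $O(h\log^2h)$, constructible in time polynomial in $h$ [4]. Reduction modulo the trinomial takes $O(h)$ gates. For these $h$ we thus identify $F=\mathbb F_{2^h}$ with $\{0,1\}^h$, and field addition and multiplication take $O(h\log^2h)$ gates.

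Fix $t\ge1$ and $c\ge2$, and put $R=c^t$. For $h=2\cdot3^e$ with $2^h\ge2R$, define a protocol $\Pi_h$ with $R$ rounds. Round $\rho$ consists of a message $\mu_\rho$ followed by a challenge $r_\rho\in F$.

For $0\le j\le t$, cut the rounds into consecutive intervals of $c^j$ rounds, called *$j$-intervals*. On every $j$-interval with $j\ge1$, run a separate session with $m=c^{j-1}$, whose phases are the $c$ $(j-1)$-intervals inside it. The field is large enough because $cm\le R$. The message $\mu_\rho$ is the concatenation of the messages of all phases that begin in round $\rho$, and so has a fixed positive length. The challenge $r_\rho$ is handed to all $t$ sessions containing round $\rho$. The verifier accepts if all sessions accept.

**Lemma 3.4 (Interleaving)** *The protocol $\Pi_h$ has the following properties.*

*(i) Its messages have total length $2tn^2cRh$. Acceptance is decided by a circuit of size $(nR)^{O(1)}\,h\log^2h$, constructible in time polynomial in $nRh$.*

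*(ii) If $\Psi$ is true, the prover has a strategy that is accepted for all challenges.*

*(iii) If $\Psi$ is false, there are sets $Z_\rho\subseteq F$ of size at most $4nR$, depending only on $\mu_1,r_1,\dots,r_{\rho-1},\mu_\rho$, such that every accepted transcript has at most $n^t$ rounds with $r_\rho\notin Z_\rho$.*

**Proof** (i) For each $1\le j\le t$, the sessions on $j$-intervals have $R/c^{j-1}$ phases in total. Each of these phases has a message of $n\cdot2nc^j\cdot h$ bits. This gives $2n^2cRh$ bits for each $j$.

There are fewer than $R$ sessions. In each, the number of claims of each level in each phase is known in advance, so the Lagrange basis polynomials for the nodes $\theta_e$ can be precomputed. Computing the curves and claims and performing the checks is then a fixed sequence of $(nR)^{O(1)}$ additions, multiplications and equality tests in $F$.

(ii) Use the strategy of Lemma 3.3 in every session. The message of a phase depends only on challenges from earlier rounds.

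(iii) Let $Z_\rho$ be the union of the sets that Lemma 3.3 assigns to the $t$ phases containing round $\rho$. All these phases begin no later than round $\rho$, so $Z_\rho$ has the required dependence. Its size is at most $\sum_{j=1}^t2nc^j\le4nR$.

Given an accepted transcript, mark every phase that contains a challenge outside its own set. Each $j$-interval with $j\ge1$ contains fewer than $n$ marked $(j-1)$-intervals. If $r_\rho\notin Z_\rho$, then all $t$ phases containing round $\rho$ are marked. Descending from the single $t$-interval to such a round, we have fewer than $n$ choices at each of $t$ steps. Hence there are at most $n^t$ such rounds. ♢

The bounds in (iii) do not depend on $h$. We can therefore let a challenge be as long as a whole transcript.

Let $S$ be a set of words of length $\ell$, where $2^\ell\ge2R$. Let $h$ be the least number of the form $2\cdot3^e$ with $h\ge\ell$, so that $h\le3\ell$. For a word $w$, let $\widehat w\in F$ consist of the bits of $w$ padded with zeros. The map $w\mapsto\widehat w$ is injective. Define
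$$S':=\{\mu_1w_1\cdots\mu_Rw_R:\ w_1,\dots,w_R\in S\text{ and }\Pi_h\text{ accepts }(\mu_1,\widehat w_1,\dots,\mu_R,\widehat w_R)\}.$$
In the format of $S'$, each message $\mu_\rho$ is a single letter, while each $w_\rho$ keeps its division into letters.

**Lemma 3.5 (Substitution)** *For $S$ and $S'$ as above:*

*(i) The length of the words of $S'$ is between $\ell$ and $7tn^2cR\ell$.*

*(ii) If $\Psi$ is true and $S$ is $L$-free, then $S'$ is $RL$-free.*

*(iii) If $\Psi$ is false and $S$ is $s$-predictable, then $S'$ is $(n^ts+5nR^2)$-predictable.*

**Proof** (i) The length is $R\ell+2tn^2cRh$, and $h\le3\ell$.

(ii) Give the opponent his $L$ positions in each of the $R$ subwords $w_\rho$. Inside each subword, follow the strategy for $S$. For the messages, follow the prover's strategy from Lemma 3.4. Then all subwords lie in $S$, and $\Pi_h$ accepts.

(iii) Let $\pi$ witness that $S$ is $s$-predictable. We describe the guesses along a word of $S'$. For each message, guess the all-zero letter. This causes at most $R$ errors.

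Once $\mu_\rho$ has been read, the set $Z_\rho$ of Lemma 3.4 is determined. While reading $w_\rho$, call $u\in S$ a *candidate* if $\widehat u\in Z_\rho$ and $u$ agrees with the letters of $w_\rho$ read so far. If a candidate exists, guess the next letter of the lexicographically first one. Otherwise, apply $\pi$ to the part of $w_\rho$ read so far.

Every wrong guess of the first kind eliminates a candidate, so there are at most $4nR$ of them in each round. If $\widehat w_\rho\in Z_\rho$, then $w_\rho$ itself remains a candidate, and $\pi$ is never consulted in that round. Thus $\pi$ is consulted in at most $n^t$ rounds. In each of them it errs at most $s$ times, because $w_\rho\in S$. The total number of errors is at most
$$R+4nR^2+n^ts\le n^ts+5nR^2.\qquad\diamondsuit$$

A substitution multiplies freedom by $R$. Apart from an additive term, it multiplies the number of prediction errors only by $n^t$. Iterating it gives the reduction.

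**Lemma 3.6** *There is a positive integer $\kappa$ with the following property. Given $\Psi$ and $t\ge1$, we can compute in time $n^{O(t^3)}$ a 3-CNF $C$ of size $n^{t^3+\kappa t^2}$, describing a class of VC dimension at most one, such that*
$$\begin{aligned}\Psi\text{ is true}&\ \Rightarrow\ K(C)\ge n^{t^3},\\ \Psi\text{ is false}&\ \Rightarrow\ K(C)\le n^{\kappa t^2}.\end{aligned}$$

**Proof** All implied constants in this proof are absolute. Since $n\ge2$, any fixed polynomial in $t$ and $\log n$ is at most $n^{O(t)}$.

Take $c=n^t$, so that $R=n^{t^2}$. Let $S_0$ consist of the two words whose first letter is a single bit and whose second and last letter is $0^{\lceil\log R\rceil}$. This set is 1-free and 1-predictable, and its word length $\ell_0$ satisfies $2^{\ell_0}\ge2R$. Put $S_{j+1}=S_j'$ for $0\le j<t$. By Lemma 3.5(i), the word length $\ell_j$ of $S_j$ satisfies
$$\ell_j\le\ell_0\,(7tn^2c)^jR^j\le R^j\,n^{O(t^2)}\qquad(0\le j\le t).\tag{2}$$
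In particular, $\log(\ell_j+1)=O(t^3\log n)$.

If $\Psi$ is true, then $S_t$ is $R^t$-free. By Lemma 3.1(ii), $K(\mathcal P(S_t))\ge R^t=n^{t^3}$.

If $\Psi$ is false, then $S_j$ is $s_j$-predictable, where $s_0=1$ and $s_{j+1}=n^ts_j+5nR^2$. Hence
$$s_t\le n^{t^2}(1+5tnR^2)=n^{O(t^2)}.$$
By Lemma 3.1(iii), $K(\mathcal P(S_t))\le1+2s_t\log(\ell_t+1)=n^{O(t^2)}$.

It remains to bound the size of a circuit for $S_t$. Unfolding the definition, a word in the format of $S_t$ has $R^{t-j}$ subwords that are required to lie in $S_j$. For $j\ge1$, each of them needs one copy of the verifier of $\Pi_h$, with $h\le3\ell_{j-1}$. By Lemma 3.4(i) and (2), this copy has size at most $R^jn^{O(t^2)}$. For $j=0$, each subword needs $O(\ell_0)$ gates. The conjunction of all these tests decides $S_t$. Its size, including inputs, is at most
$$(t+1)\,R^t\,n^{O(t^2)}=n^{t^3+O(t^2)},$$
and it can be constructed in time $n^{O(t^3)}$.

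Now apply Lemma 3.1(iv) and (i), and choose $\kappa$ large enough to cover the implied constants. Add unused index variables, which do not change the class, until the size is exactly $n^{t^3+\kappa t^2}$. ♢

**Proof of Theorem 2.2** Whether $K(C)\ge k$ can be decided in polynomial space [14], so the gap problem is in **PSPACE**. For hardness, apply Lemma 3.6 with the constant $t=\lceil\kappa/\varepsilon\rceil$. The reduction runs in polynomial time. For $N=n^{t^3+\kappa t^2}$ we have
$$N^\varepsilon\ge n^{\varepsilon t^3}\ge n^{\kappa t^2},\qquad\text{and hence}\qquad N^{1-\varepsilon}\le n^{t^3}.$$
So true formulas yield $K(C)\ge N^{1-\varepsilon}$, and false formulas yield $K(C)\le N^\varepsilon$. ♢

**Remark.** Lemma 3.6 allows $t$ to grow. For $t=\lceil\log n\rceil^a$ with a constant $a$, the reduction takes quasi-polynomial time, and $\kappa t^2\log n=O\bigl((\log N)^{(2a+1)/(3a+1)}\bigr)$. Thus, for every fixed $0<\eta<1/3$, distinguishing
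$$K(C)\le2^{(\log N)^{2/3+\eta}}\qquad\text{from}\qquad K(C)\ge N/2^{(\log N)^{2/3+\eta}}$$
is **PSPACE**-hard under quasi-polynomial-time reductions.

## 4 Comparison with upper bounds

The statement $K(C)\ge k$ can be verified nondeterministically in time $2^{O(k)}N^{O(1)}$ by guessing the entire decision tree. So $\min\{K(C),\lceil\log N\rceil\}$ can be computed in polynomial time with an **NP** oracle, and this approximates $K(C)$ within a factor $N/\log N$.

The same observation shows that the exponent in Theorem 2.2 is the right one. Since $K(C)\le N$, a gap of ratio $N^{1-o(1)}$ must have its lower threshold at $N^{o(1)}$. If such a gap were **PSPACE**-hard under polynomial-time many-one reductions, then **PSPACE** would be contained in $\mathbf{NTIME}(2^{n^\eta})$ for every $\eta>0$.

Corollary 2.3 is sharp in the same sense. Stockmeyer [17] showed that the number of satisfying assignments of a circuit can be estimated within a factor of 2 in polynomial time with a $\mathbf{\Sigma}_2^p$ oracle. Following the halving algorithm [8], a learner can estimate how many consistent indices give each label to the new point, and choose the label with the larger estimate. Each mistake eliminates at least a fifth of the consistent indices. So a learner in **PH** achieves $O(N)$ mistakes, while none achieves $(K(C)+1)^{O(1)}N^{1-\delta}$ unless $\mathbf{PH}=\mathbf{PSPACE}$.

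For matrices of size $N$, the dimension is at most $\log N$. Manurangsi [10] showed that approximating it within $o(\log N)$ in polynomial time would violate the randomized Gap Exponential Time Hypothesis. Our reduction produces matrices of exponential size, and it does not settle the question, left open in [14], of a class for which the matrix problem is complete.
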